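\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{Forcing the priorities of deterministic $\omega$-automata\\ by examples takes quasi-polynomial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a known transition system, a few short examples determine a parity condition and the number of priorities it needs (Bohn, L\"oding 2021). We determine how much data is needed if only a bound $n$ on the number of states is known. For the parity language with $d$ priorities, the shortest sample that excludes all deterministic parity automata with $n$ states and $d-b$ priorities has length
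$n^{\Theta(\log(2+d/(b+\log n)))}$, up to factors polynomial in $n$ and $d$. For $b=1$ this is, up to a polynomial, the size of the universal trees known from parity games. We derive an unconditional lower bound for learning with membership and equivalence queries. A learner whose hypotheses never need more priorities than the target must ask queries of total size $m^{\Omega(\log m)}$ for targets with $m$ states, even if these have an informative right congruence and use three letters. The bound stays superpolynomial if a factor $1+o(1)$ more priorities is allowed. It holds for deterministic hypotheses with any acceptance condition, and also for chains of history-deterministic co-B\"uchi automata and for layered automata.
\end{abstract}

\section{Introduction}

Automata on infinite words are a standard tool in the verification and synthesis of reactive systems, and it is natural to ask whether they can be learned as efficiently as automata on finite words. A deterministic finite automaton (DFA) can be identified from a sample of polynomial size~\cite{Gold78}. It can also be learned in polynomial time from membership and equivalence queries, by an algorithm whose hypotheses are never larger than the target~\cite{Angluin87}. Both results rest on the fact that the complexity of a regular language has short certificates: if a language needs $m$ states, then a few short examples rule out all smaller DFA.

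A deterministic parity automaton (DPA) has a second measure of complexity, its number of priorities. The least number of priorities with which a language can be recognized is its \emph{index}. It places the language in Wagner's hierarchy~\cite{Wagner79}, and it enters the exponent in the known algorithms for solving games. In this paper we ask how many examples it takes to certify the index, and what the answer means for learning.

Our starting point is the extension of the RPNI algorithm to $\omega$-automata by Bohn and L\"oding~\cite{BL21}. For a given transition system, they compute in polynomial time a parity condition with the least number of priorities that is consistent with a sample. They also show that a polynomial sample determines the condition. With this they learn automata with an informative right congruence (IRC) in the limit with polynomial time and data, see also~\cite{AFS20}. For active learning they prove that automata with an IRC are as hard as general ones, and they leave open whether a polynomial learner exists. Such learners are known for weak automata~\cite{MP95}, and for teachers that answer additional queries about the loops of the target~\cite{MO20}.

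One difficulty is that deterministic $\omega$-automata have no canonical minimal form and are hard to minimize~\cite{AE25}. This has motivated other models. History-deterministic co-B\"uchi automata have a canonical form~\cite{AK22} that can be learned passively~\cite{LW25}. Chains of such automata~\cite{ES22} and layered automata~\cite{CLW26} give canonical forms for all regular $\omega$-languages. One may therefore hope for an analogue of Angluin's algorithm that builds one of these forms step by step and never exceeds the target in size or in the number of levels. We show that no such algorithm runs in polynomial time.

The reason is that the index has no short certificates. Let $P_d$ be the parity language with $d$ priorities. Our main result (Theorem~\ref{thm:main}) gives matching bounds on the length of a sample for $P_d$ that excludes all DPA with $n$ states and $d-b$ priorities. For $d\le n$ it has the following consequences.
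\begin{itemize}
\item Polynomial samples force the exact index if and only if $d=O(\log n)$. For $d=n$, the required length is $n^{\Theta(\log n)}$.
\item For each fixed $\varepsilon>0$, polynomial samples force $(1-\varepsilon)d$ priorities. If $d=\omega(\log n)$, they cannot force $(1-o(1))d$ priorities.
\end{itemize}
For the lower bound we construct a random DPA that has few priorities but agrees with $P_d$ on each fixed short example with overwhelming probability. This gives a lower bound for active learning (Theorem~\ref{thm:active}) that needs no complexity assumption and holds for randomized learners. The only property of the hypothesis format that it uses is that inequivalence has short witnesses.

We do not settle the question from~\cite{BL21} in full. Our bound does not apply to learners that exceed the index of the target by a constant factor. It also does not exclude learners that submit superpolynomially large hypotheses in order to receive long counterexamples, and charge their running time to these.

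Certificates for the number of states of a DFA are studied in~\cite{KLS21}. The classical certificate for the index is a flower~\cite{NW98}, which describes infinitely many examples. For finite samples a bound on the number of states is necessary, because priorities can be traded for a counter that is as large as the examples~\cite{DFT19}. In contrast, our automata save priorities on samples that are superpolynomially larger than the automaton. The upper bound uses the recursion that defines the universal trees of Jurdzi\'nski and Lazi\'c~\cite{JL17}. These trees are optimal up to a polynomial factor and determine the size of separating automata for parity games~\cite{CDFJLP19}. There the automaton has to be large, whereas here the automata are small and the sample has to be large. The monotone sequences stored by our automata resemble those used for parity games in~\cite{CJKLS17,Lehtinen18}. The step from samples to queries is the adversary method of~\cite{Angluin90,HPRW96}.

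After the definitions in Section~\ref{sec:prelim}, we prove both bounds in Section~\ref{sec:cons}. Sections~\ref{sec:passive} and~\ref{sec:active} apply them to passive and active learning, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[d]=\{0,\dots,d-1\}$, and $\log$ is the logarithm to base $2$. A DPA $\mc A=(Q,\Sigma,q_0,\delta,\kappa)$ has a total transition function $\delta:Q\times\Sigma\to Q$ and a priority function $\kappa:Q\times\Sigma\to\mathbb N$. It accepts an infinite word if the least priority that occurs infinitely often in the run is even. We denote its language by $L(\mc A)$ and its number of distinct priorities by $|\kappa|$. The \emph{index} of a regular $\omega$-language is the least value of $|\kappa|$ among the DPA that recognize it. A DPA has an \emph{IRC} if distinct reachable states accept distinct languages.

A \emph{loop} of $\mc A$ is the set of transitions of a nonempty closed path through a reachable state. It is accepting if its least priority is even, and rejecting otherwise. A \emph{chain} of length $k$ is a sequence $C_0\supseteq\dots\supseteq C_{k-1}$ of loops that are alternately accepting and rejecting. The least priorities of these loops are strictly increasing. We use the following classical result.

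\begin{proposition}[\cite{Wagner79,CM99}]\label{prop:wagner}
Let $k$ be the maximal length of a chain in a DPA $\mc A$. Then the index of $L(\mc A)$ is at least $k$. Moreover, $L(\mc A)$ is recognized by a DPA with the same transition system as $\mc A$ and at most $k+1$ priorities.
\end{proposition}

The \emph{parity language} $P_d\subseteq[d]^\omega$ consists of the words in which the least letter that occurs infinitely often is even. It is recognized by the DPA with one state that gives priority $e$ to the letter $e$. This DPA has a chain of length $d$, so $P_d$ has index $d$.

A \emph{lasso} is a pair $(u,v)\in\Sigma^*\times\Sigma^+$. It stands for the word $uv^\omega$ and has length $|uv|$. A \emph{sample} is a finite set of lassos, each labeled as positive or negative. Its length is the sum of their lengths. A language or automaton is \emph{consistent} with the sample if it classifies all these lassos as labeled. A sample \emph{for} $L$ is one with which $L$ is consistent.

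\section{Consistency Bounds}\label{sec:cons}

Let $n\ge 8$ and $1\le b<d$. We define $F(n,d,b)$ as the least length of a sample for $P_d$ with which no DPA with at most $n$ states and at most $d-b$ priorities is consistent. Throughout the paper we put
\[
\lambda=\log\Bigl(2+\frac{d}{b+\log n}\Bigr)
\qquad\text{and}\qquad
N=n^{\lambda/12-1}.
\]

\begin{theorem}\label{thm:main}
There is a constant $C$ such that for all $n\ge 8$ and $1\le b<d$,
\[
n^{\lambda/12-1}\;\le\;F(n,d,b)\;\le\;d^5\,n^{C\lambda}.
\]
\end{theorem}

We prove the two inequalities in turn.

\paragraph*{Automata that save priorities}

The lower bound follows from a stronger statement, which we also need for active learning.

\begin{proposition}\label{prop:random}
There is a probability distribution on the DPA over $[d]$ with at most $n$ states and at most $d-b$ priorities with the following property. For each lasso $(u,v)$, the probability that the DPA disagrees with $P_d$ on $uv^\omega$ is at most $|uv|/N$.
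\end{proposition}

Our automata output each letter as its own priority, except when they raise an alarm. We arrange that an alarm is unlikely on any fixed word, and that a long chain of loops cannot avoid it. Since an alarm outputs priority $0$, long chains then do not exist.

Let $r,g,w$ be positive integers with $rgw\le d-1$. We divide the letters $1,\dots,rgw$ into $r$ consecutive \emph{zones} of equal size, and each zone into $g$ \emph{blocks} of $w$ consecutive letters. A \emph{key} is a tuple $A=(A_1,\dots,A_r)$ in which $A_i$ is a block of the $i$-th zone. We write $A_i=\{l_i,\dots,h_i-1\}$, so that
\[
1\le l_1<h_1\le l_2<h_2\le\dots\le l_r<h_r\le d.
\]

Fix a key and a word $e_1e_2\cdots\in[d]^\omega$. We define \emph{scores} $s_i(p)$ for all positions $p\ge0$, by downward induction on $i=r+1,\dots,1$. We put $s_{r+1}(p)=0$ for all $p$, and $s_i(0)=0$ for all $i$. For $i\le r$ and $p\ge 1$, let $p'$ be the largest position below $p$ with $s_{i+1}(p')\ge s_{i+1}(p)$. We say that \emph{stage $i$ fires at $p$} if $p'$ exists and
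\[
\min\{e_{p'+1},\dots,e_p\}\in A_i .
\]
We put $s_i(p)=s_{i+1}(p)+1$ if stage $i$ fires at $p$, and $s_i(p)=s_{i+1}(p)$ otherwise. Thus $s_1(p)$ is the number of stages that fire at $p$. There is an \emph{alarm} at $p$ if $s_1(p)\ge t$, where $t=\lceil r/2\rceil$.

\begin{lemma}\label{lem:states}
For each key $A$ there is a DPA $\mc A_A$ with fewer than $8^r$ states such that, on every word, the transition that reads $e_p$ determines all scores $s_i(p)$. Its priority is $0$ if there is an alarm at $p$, and $e_p$ otherwise.
\end{lemma}

\begin{proof}
For $i\le r$ and $c\in\{l_i,h_i\}$ let
\[
M_i^c(p)=\max\{s_{i+1}(p'): p'\le p\text{ and }e_{p'+1},\dots,e_p\ge c\}.
\]
The set is nonempty because $p'=p$ is allowed. The state after $p$ letters is the sequence
\[
M_1^{l_1}(p),\,M_1^{h_1}(p),\,M_2^{l_2}(p),\,M_2^{h_2}(p),\,\dots,\,M_r^{l_r}(p),\,M_r^{h_r}(p).
\]
Along this sequence the thresholds $c$ do not decrease, and we have $s_{i+2}\le s_{i+1}$. So the sequence is nonincreasing. Its entries lie in $[r]$, and there are $\binom{3r-1}{2r}<8^r$ such sequences.

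It remains to compute the scores and the state at $p$ from the state at $p-1$ and the letter $e_p$. Let $\tilde M_i^c=M_i^c(p-1)$ if $e_p\ge c$, and $\tilde M_i^c=-1$ otherwise. We go through $i=r,\dots,1$, so that $j=s_{i+1}(p)$ is already known when we treat $i$. We have $\tilde M_i^c\ge j$ if and only if some $p'<p$ satisfies $s_{i+1}(p')\ge j$ and $e_{p'+1},\dots,e_p\ge c$. If some $p'$ does so, then the largest $p'<p$ with $s_{i+1}(p')\ge j$ does. Hence stage $i$ fires at $p$ if and only if
\[
\tilde M_i^{h_i}<j\le\tilde M_i^{l_i}.
\]
This determines $s_i(p)$. Finally, $M_i^c(p)=\max\{\tilde M_i^c,j\}$.
\end{proof}

\begin{lemma}\label{lem:chains}
Every chain in $\mc A_A$ has length at most $d-w(r+1)/2$.
\end{lemma}

\begin{proof}
For a loop $D$ let $\sigma_i(D)$ be the largest score $s_i$ of a transition in $D$. This value is monotone in $D$, and $\sigma_i(D)\ge\sigma_{i+1}(D)$. We first show:
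\begin{equation}\label{eq:fire}
\text{if the least letter on $D$ belongs to $A_i$, then }\sigma_i(D)\ge\sigma_{i+1}(D)+1.
\end{equation}
Let $e\in A_i$ be this letter and let $j=\sigma_{i+1}(D)$. Consider a run that from some point on stays in $D$ and takes each transition of $D$ infinitely often. After this point, $s_{i+1}$ never exceeds $j$ and equals $j$ infinitely often, and the letter $e$ is read infinitely often. So there are two successive positions $p'<p$ with score $s_{i+1}=j$ such that $e$ occurs among $e_{p'+1},\dots,e_p$. It is the least of these letters. Hence stage $i$ fires at $p$ and $s_i(p)=j+1$, which proves~\eqref{eq:fire}.

Now consider a chain, and let $c_0<\dots<c_{k-1}$ be the least priorities of its loops. A loop with least priority $c_j\ge1$ contains no alarm, so $c_j$ is also its least letter. Suppose that $t$ blocks $A_{i_1},\dots,A_{i_t}$ with $i_1<\dots<i_t$ each contain one of the $c_j$, and let $D_1\supseteq\dots\supseteq D_t$ be the corresponding loops. By~\eqref{eq:fire} we have $\sigma_{i_t}(D_t)\ge1$, and for $a<t$,
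\[
\sigma_{i_a}(D_a)\ge\sigma_{i_a+1}(D_a)+1\ge\sigma_{i_{a+1}}(D_{a+1})+1 .
\]
Therefore $\sigma_1(D_1)\ge t$. So $D_1$ contains an alarm, although its least priority is at least $1$. This is a contradiction.

It follows that at least $r-t+1\ge(r+1)/2$ blocks of the key contain none of the $c_j$. The $c_j$ are distinct elements of $[d]$, and each block has $w$ letters, so the bound follows.
\end{proof}

\begin{lemma}\label{lem:error}
Let $(u,v)$ be a lasso and let the key $A$ be chosen uniformly at random. The probability that $\mc A_A$ disagrees with $P_d$ on $uv^\omega$ is at most $|uv|\cdot(256/g)^{r/2}$.
\end{lemma}

\begin{proof}
Fix a position $p$, and choose the blocks in the order $A_r,\dots,A_1$. The function $s_{i+1}$ depends only on $A_{i+1},\dots,A_r$. So when $A_i$ is chosen, the position $p'$ and the letter $\min\{e_{p'+1},\dots,e_p\}$ are already determined, and at most one of the $g$ possible blocks contains this letter. Hence any $t$ given stages all fire at $p$ with probability at most $g^{-t}$. An alarm at $p$ therefore has probability at most $\binom rt g^{-t}\le 2^rg^{-r/2}$.

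The automaton has fewer than $8^r$ states, so two of the words $uv^i$ with $0\le i<8^r$ lead to the same state. Thus every transition of the run is taken within the first $8^r|uv|$ steps. The probability that the run contains an alarm is then at most $8^r|uv|\cdot2^rg^{-r/2}$. A run without alarms outputs its input word, and so it is accepting if and only if this word is in $P_d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
For $\lambda\le12$ we have $N\le1$ and there is nothing to prove. Otherwise let
\[
r=\Bigl\lfloor\frac{\log n}{3}\Bigr\rfloor,\qquad
w=\Bigl\lceil\frac{2(b+1)}{r+1}\Bigr\rceil,\qquad
g=\Bigl\lfloor\frac{d-1}{2b+r+2}\Bigr\rfloor .
\]
Then $rw\le 2b+r+2$, and so $rgw\le d-1$. Put $\rho=d/(b+\log n)=2^\lambda-2$. Since $2b+r+2\le2(b+\log n)$ and $d-1\ge d/2$, we get $g\ge\lfloor\rho/4\rfloor\ge2^{\lambda-4}$. Together with $r\ge(\log n)/6$ this gives
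\[
(g/256)^{r/2}\ge 2^{(\lambda-12)(\log n)/12}=N .
\]
Choose the key uniformly at random. The automaton $\mc A_A$ has at most $8^r\le n$ states. By Lemma~\ref{lem:chains}, its chains have length at most $d-b-1$. By Proposition~\ref{prop:wagner}, we can change its priorities so that at most $d-b$ are used and the language stays the same. Lemma~\ref{lem:error} gives the bound on the error.
\end{proof}

A sample for $P_d$ of length less than $N$ is inconsistent with the random DPA with probability less than $1$. This proves the lower bound in Theorem~\ref{thm:main}.

\paragraph*{Samples that force priorities}

For the upper bound we first force nested closed paths for a small set $J$ of letters. We then use many such sets and show that a single state has to serve almost all letters.

For $J\subseteq[d]$ and $r\ge0$ define a word $U(J,r)\in J^*$ by $U(\emptyset,r)=U(J,0)=\varepsilon$ and
\[
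U(J,r)=U(J,r-1)\;\,j\;\,U(J\setminus\{j\},r)\;\,U(J,r-1)\qquad\text{for }j=\min J .
\]
For example, $U(\{0,1\},2)=01\;0\;111\;01$. This is the recursion for universal trees from~\cite{JL17}. By induction with Pascal's rule,
\begin{equation}\label{eq:length}
|U(J,r)|+1\le 2^r\binom{|J|+r}{r}.
\end{equation}

\begin{lemma}\label{lem:nested}
Suppose that a path labeled $U(J,r)$ in a transition system visits fewer than $2^r$ states. Then it has closed subpaths $\gamma_j$ for $j\in J$ such that the least letter on $\gamma_j$ is $j$, and $\gamma_{j'}$ is a subpath of $\gamma_j$ whenever $j<j'$.
\end{lemma}

\begin{proof}
We use induction on $|J|+r$. For $J=\emptyset$ the claim is trivial, and for $r=0$ there is no such path. Otherwise let $j=\min J$. If one of the two copies of $U(J,r-1)$ visits fewer than $2^{r-1}$ states, we apply the induction hypothesis to it. If not, the two copies visit a common state. The subpath between these two visits is closed and contains the part $j\,U(J\setminus\{j\},r)$. We take it as $\gamma_j$, and we obtain the other paths from the induction hypothesis for $U(J\setminus\{j\},r)$.
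\end{proof}

\begin{lemma}\label{lem:cover}
Let $s=\lceil(2d/b)\ln(2n)\rceil$. There is a family $\mc J$ of at most $nd+1$ nonempty subsets of $[d]$, each of size at most $s$, with the following property. If $\Lambda_1,\dots,\Lambda_n\subseteq[d]$ and each $J\in\mc J$ is contained in some $\Lambda_i$, then some $\Lambda_i$ has more than $d-b/2$ elements.
\end{lemma}

\begin{proof}
Choose $nd+1$ sets independently, each by drawing $s$ letters uniformly with repetition. Fix sets $\Lambda_1,\dots,\Lambda_n$ of size at most $d-b/2$. One random set is contained in some $\Lambda_i$ with probability at most $n(1-b/(2d))^s\le1/2$. So all of them are with probability at most $2^{-nd-1}$. There are at most $2^{nd}$ choices for the $\Lambda_i$, and hence the family has the property with positive probability.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $r=\lfloor\log n\rfloor+1$, let $\mc J$ be as in Lemma~\ref{lem:cover}, and let $W=\{U(J,r):J\in\mc J\}$. The sample $S$ consists of all lassos
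\[
(x,\;f_1f_2f_3f_4),
\]
labeled according to $P_d$. Here $x$ is a prefix of a word in $W$, and the $f_i$ are factors of words in $W$, not all of them empty.

Let $\ell$ be the maximal length of a word in $W$. Then $S$ has length at most $5(nd+1)^5(\ell+1)^{10}$. Each $J\in\mc J$ satisfies $|J|/r\le\min\{d,s\}/r=O(d/(b+\log n))$. By~\eqref{eq:length} and $\binom{h+r}{r}\le(\mathrm e(1+h/r))^r$ we obtain $\ell+1=n^{O(\lambda)}$. Since $\lambda\ge1$, the length of $S$ is at most $d^5n^{O(\lambda)}$.

Let $\mc A$ be a DPA with at most $n$ states that is consistent with $S$. For $J\in\mc J$ we apply Lemma~\ref{lem:nested} to the run on $U(J,r)$. Let $q_J$ be the state in which the innermost closed subpath starts. All the paths $\gamma_j$ pass through this position, so we can rotate them to start there. Thus for each $j\in J$ there is a word that loops on $q_J$, has least letter $j$, and is a product of two factors of $U(J,r)$.

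For a state $q$ let $\Lambda_q$ be the union of all $J$ with $q_J=q$. By Lemma~\ref{lem:cover}, there is a state $q$ with $|\Lambda_q|>d-b/2$. It is reached by a prefix $x$ of a word in $W$. For each $j\in\Lambda_q$ choose a looping word $z_j$ as above, and let $c_j$ be the least priority on its path from $q$. The lasso $(x,z_j)$ is in $S$, so $c_j\equiv j\pmod2$. If $j<j'$ are elements of $\Lambda_q$ of different parity, then $(x,z_jz_{j'})$ is in $S$ as well. So $\min\{c_j,c_{j'}\}\equiv j\pmod 2$, which means $c_j<c_{j'}$.

Deleting one letter from a sequence shortens its longest subsequence of alternating parities by at most two. Hence $\Lambda_q$ contains an increasing sequence of more than $d-b$ letters with alternating parities. The corresponding $c_j$ are strictly increasing, so $\mc A$ has more than $d-b$ priorities.
\end{proof}

\begin{remark}
The lower bound depends on examples being written out in full. Put $y_d=\varepsilon$ and $y_j=(j\,y_{j+1}y_{j+1})^{n!}$, and put $x_0=y_0$ and $x_{j+1}=x_j\,j\,y_{j+1}$. In a DPA with at most $n$ states, each $y_j$ acts as an idempotent map, so it loops on the state reached by $x_j$. These closed paths are nested. Hence the $d$ lassos $(x_j,y_j)$ force $d$ priorities, and they have straight-line programs of polynomial size.
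\end{remark}

\section{Passive Learning}\label{sec:passive}

The upper bound extends to all regular $\omega$-languages by substituting the petals of a flower~\cite{NW98} for the letters. In this sense the parity language is the hardest case.

\begin{corollary}
Let $\mc A$ be a DPA with $m$ states and a chain of length $d$. There is a sample for $L(\mc A)$ of length at most $3m\cdot F(n,d,b)$ such that every consistent DPA with at most $n$ states has more than $d-b$ priorities.
\end{corollary}

\begin{proof}
Let $C_0\supseteq\dots\supseteq C_{d-1}$ be the chain, and let $u$ with $|u|<m$ lead to a state $q$ of $C_{d-1}$. For $j\in[d]$ let $v_j$ label a closed path in $C_j$ from $q$ through a transition of least priority, with $|v_j|\le2m$. Let $h$ be the morphism $j\mapsto v_j$. In a sample for $P_d$ that attains $F(n,d,b)$, replace each lasso $(x,y)$ by $(u\,h(x),h(y))$ and label it according to $L(\mc A)$. All labels stay the same if $C_0$ is accepting, and all are inverted otherwise.

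A DPA $\mc B$ that is consistent with the new sample induces a DPA over $[d]$ on the same states. It starts in the state reached by $u$, and it reads $j$ as $\mc B$ reads $v_j$, with the least priority of this path. If $C_0$ is rejecting, we add $1$ to all priorities. The result is consistent with the original sample and has no more priorities than $\mc B$.
\end{proof}

For DFA, a learner that returns a smallest consistent automaton identifies each language from polynomial data~\cite{Gold78}. The lower bound shows that this fails for DPA if the size counts both states and priorities.

\begin{corollary}
Consider a passive learner, with unbounded running time, that always returns a consistent DPA for which $|Q|+|\kappa|$ is minimal. Every sample for $P_d$ on which it returns a DPA for $P_d$ has length $d^{\Omega(\log d)}$.
\end{corollary}

\begin{proof}
Let $n=b=\lfloor\sqrt d\rfloor$, so that $N=d^{\Omega(\log d)}$. Each sample for $P_d$ of length less than $N$ is consistent with a DPA that has $|Q|+|\kappa|\le n+d-b=d$. Every DPA for $P_d$ has $|Q|+|\kappa|\ge d+1$.
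\end{proof}

The automaton with one state for $P_d$ has an IRC, so the algorithm $\mathsf{Sprout}$ of~\cite{BL21} learns $P_d$ from polynomial data. It can do so because it fixes the transition system before it minimizes the number of priorities.

\section{Active Learning}\label{sec:active}

An active learner asks membership queries for lassos, and equivalence queries for hypotheses from some format. A wrong hypothesis is answered with a lasso on which it differs from the target. The learner succeeds when it submits a correct hypothesis. It may be randomized and may use unbounded computation. The \emph{cost} of an execution is the total length of the membership queries plus the total size of the hypotheses. It is a lower bound on the running time.

We need one property of the format, which is a variant of (P3) in~\cite{BL21}. A format has \emph{short witnesses} if there is a polynomial $\pi$ such that each hypothesis $\mc H$ and each inequivalent DPA $\mc B$ differ on a lasso of length at most $\pi(|\mc H|+|\mc B|)$. Here $|\cdot|$ is the length of the description, and we take $\pi$ to be monotone. The following lemma is proved in the appendix.

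\begin{lemma}\label{lem:formats}
The following formats have short witnesses: deterministic automata with any acceptance condition on the set of transitions taken infinitely often, decreasing chains of history-deterministic co-B\"uchi automata~\cite{ES22}, and consistent layered automata~\cite{CLW26}.
\end{lemma}

For a function $f:\mathbb N\to\mathbb N$, we call a learner \emph{$f$-cautious} if, for a target of index $k$, the language of each hypothesis it submits has index at most $k+f(k)$. The condition concerns only the languages of the hypotheses. In particular, they need not have small deterministic automata.

\begin{theorem}\label{thm:active}
Let $f(k)=o(k)$, and consider an $f$-cautious learner whose hypotheses come from a format with short witnesses. Suppose that for each DPA over three letters with an IRC and at most $m$ states, and for each teacher, the learner succeeds with probability at least $1/2$ at cost at most $c(m)$. Then $c(m)=m^{\omega(1)}$. If $f(k)=O(k^{1-\varepsilon})$ for some $\varepsilon>0$, then $c(m)=m^{\Omega(\log m)}$.

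This holds even if we only consider teachers whose counterexamples have length polynomial in $m$ and in the size of the hypothesis.
\end{theorem}

\begin{proof}
Replacing $f$ by its running maximum, we can assume that it is monotone. Let $n$ be large, and put $d=n$ and $b=f(d)+2$. Then $\lambda$ tends to infinity with $n$, and $\lambda=\Omega(\log n)$ if $f(k)=O(k^{1-\varepsilon})$. So $N=n^{\omega(1)}$ and $N=n^{\Omega(\log n)}$, respectively. We construct targets with $O(n^3)$ states and show that the cost is $N^{\Omega(1)}$. Choosing $n=\Theta(m^{1/3})$ then gives the theorem.

\emph{The targets.} The alphabet is $\{\mathtt a,\mathtt b,\star\}$, and we encode $e\in[d]$ by $\mathtt a^e\mathtt b$. A DPA over $[d]$ is translated as follows. It counts the letters $\mathtt a$, with its largest priority on these transitions. On $\mathtt b$ it simulates the transition for the counted letter and resets the counter. On $\star$, and after $d$ consecutive letters $\mathtt a$, it enters a rejecting sink. Let $\mc B$ be the translation of the automaton with one state for $P_d$. It has $d+1$ states and a chain of length $d$, so its language has index at least $d$.

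To obtain a random target, we draw a DPA from Proposition~\ref{prop:random}, translate it, and keep the reachable states. We then make the states distinguishable by the construction in Section~5 of~\cite{BL21}. Choose $z\in\{\mathtt a,\mathtt b\}^n$ uniformly at random. For each state $q$ other than the sink let $z_q=\mathrm{code}(q)\,z$, where the codes are distinct words over $\{\mathtt a,\mathtt b\}$ of a common length $O(\log n)$. Redirect the $\star$-transition of $q$ to a new accepting cycle that reads $z_q\star$. All other transitions from this cycle lead to the sink.

The target has $O(n^3)$ states. Its index is at most $d-b+1$, since only the sink may need a new priority. It also has an IRC. Each old state $q$ other than the sink accepts $\mathtt b^\omega$, and $(\star z_q)^\omega$ is the only word starting with $\star$ that it accepts. Each new state accepts a single word, and these words are distinct. The sink accepts nothing.

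We claim that the target differs from $\mc B$ on a fixed lasso $(u,v)$ with probability at most $3|uv|/N$. If $uv^\omega$ contains $\star$, then $\mc B$ rejects it. The target can accept it for at most one value of $z$, and $2^{-n}\le1/N$ for large $n$. If it contains $\mathtt a^d$ but no $\star$, both automata reject. Otherwise it encodes a lasso over $[d]$ of length at most $2|uv|$, and Proposition~\ref{prop:random} applies.

\emph{The teacher.} On these targets, each hypothesis has index at most $d-b+1+f(d)<d$, so it is not equivalent to $\mc B$. For each hypothesis $\mc H$ that is not equivalent to $\mc B$, fix a shortest lasso $w_{\mc H}$ on which they differ. The teacher answers an equivalence query for $\mc H$ with $w_{\mc H}$ if this is a counterexample for the actual target. Otherwise it returns a shortest counterexample, or accepts if there is none. All counterexamples have polynomial length as claimed.

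\emph{The cost.} Let $c=c(m)$ and fix the random choices of the learner. Consider the fictitious execution in which membership queries are answered according to $\mc B$, and each hypothesis $\mc H$ is answered with $w_{\mc H}$. We stop it before the cost exceeds $c$, or when the learner submits a hypothesis equivalent to $\mc B$. The set $S$ of lassos in this execution does not depend on the target, and its total length is at most
\[
\ell=c+c\cdot\pi(c+|\mc B|).
\]
With probability at least $1-3\ell/N$, the target agrees with $\mc B$ on $S$. In that case the actual execution coincides with the fictitious one. It contains no hypothesis equivalent to $\mc B$, and all hypotheses submitted within cost $c$ are refuted.

Averaging over the random choices of the learner, there is a target on which it succeeds at cost $c$ with probability at most $3\ell/N$. Hence $\ell\ge N/6$. Since $|\mc B|$ is polynomial in $n$ and $N$ is superpolynomial, we get $c=N^{\Omega(1)}$.
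\end{proof}

The usual notion of polynomial time for active learning also allows a dependence on the length of the counterexamples. For this notion we obtain the following.

\begin{corollary}
Let $f(k)=o(k)$, and fix one of the formats in Lemma~\ref{lem:formats}. Consider an $f$-cautious learner for DPA with an IRC whose hypotheses have size polynomial in the size of the target. Then its expected running time is not bounded by a polynomial in the size of the target and the length of the longest counterexample.
\end{corollary}

\begin{proof}
Against the teachers of Theorem~\ref{thm:active}, such a learner only receives counterexamples of length polynomial in $m$. A polynomial time bound would make its expected cost polynomial in $m$. By Markov's inequality it would succeed with probability at least $1/2$ at polynomial cost, contradicting the theorem.
\end{proof}

\section{Conclusion}\label{sec:concl}

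We have determined, up to a polynomial, the length of the samples that force a given number of priorities on all DPA with $n$ states. Forcing the exact index takes as much data as a universal tree has leaves, whereas any fixed fraction of the index below $1$ can be forced with polynomial data.

As a consequence, a polynomial active learner for regular $\omega$-languages, in any format with short witnesses, cannot stay below its target as Angluin's algorithm does. Either some of its hypotheses have superpolynomial size, or their index sometimes exceeds that of the target by a constant factor. Neither an IRC nor the canonical forms in Lemma~\ref{lem:formats} change this.

Whether DPA can be learned in polynomial time without these restrictions remains open. Our upper bound shows that answering according to the parity language cannot give a superpolynomial bound against a learner that may use, say, twice as many priorities as the target. A negative answer for such learners would therefore need a different argument.

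\appendix
\section{Active Learning}

\subsection*{Full proof of Lemma~\ref{lem:formats}}

Let $w$ be a word on which the hypothesis $\mc H$ and the DPA $\mc B$ differ.

If $\mc H$ is deterministic, consider the set of transitions of the product of $\mc H$ and $\mc B$ that $w$ takes infinitely often. It is reachable and strongly connected, so some lasso of polynomial length takes exactly these transitions infinitely often. Both automata classify this lasso as they classify $w$.

We treat the other two formats together. A \emph{presentation} $(\mc T,\mc S,\mu)$ consists of a complete deterministic transition system $\mc T$ with an initial state, a partial deterministic transition system $\mc S$, and a map $\mu$ from the states of $\mc S$ to those of $\mc T$ that preserves transitions. It defines the language of all words $uw'$ such that $\mc S$ has an infinite run on $w'$ from some state $p$ for which $\mu(p)$ is the state of $\mc T$ reached by $u$. We claim that in both formats there are languages
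\[
\Sigma^\omega=K_0\supseteq K_1\supseteq\dots\supseteq K_k\supseteq K_{k+1}=\emptyset
\]
with presentations of polynomial size, such that acceptance of a word depends only on the largest $x$ for which it belongs to $K_x$.

For a chain of co-B\"uchi automata, the $K_x$ are the languages of its members. By~\cite{KS15}, a history-deterministic co-B\"uchi automaton can be pruned so that each state reached by $u$ accepts the residual of the language by $u$, and so that the safe transitions are deterministic. We take for $\mc T$ the automaton of residuals, for $\mc S$ the safe transitions, and for $\mu(p)$ the language of $p$.

A layered automaton~\cite{CLW26} consists of deterministic transition systems $\mc T_1,\dots,\mc T_k$, of which $\mc T_1$ is complete, and morphisms from $\mc T_{x+1}$ to $\mc T_x$. Its states form a forest, and its semantics is an alternating parity automaton on the leaves. The priority of a step is the deepest layer in which the current leaf or one of its ancestors can read the letter. The play then moves to a leaf at or below the target of that transition. In a consistent layered automaton, every leaf at or below the state of $\mc T_1$ reached by $u$ accepts the residual by $u$. Let $K_x$ be presented by $\mc T_1$, $\mc T_x$ and the composed morphism. Suppose that $uw'\in K_x\setminus K_{x+1}$, with an infinite run on $w'$ from a state $p$ of $\mc T_x$. Every play on $w'$ from a leaf at or below $p$ follows this run in layer $x$, so all its priorities are at least $x$. If they were eventually all larger than $x$, the play would give an infinite run in $\mc T_{x+1}$, which is excluded. So $uw'$ is accepted if and only if $x$ is even. This proves the claim.

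Now let $w\in K_x\setminus K_{x+1}$, and let $(\mc T,\mc S,\mu)$ and $(\mc T',\mc S',\mu')$ present these two languages. It suffices to find a short lasso in $K_x\setminus K_{x+1}$ that $\mc B$ classifies as it classifies $w$. From some position on, $w$ has an infinite run in $\mc B\times\mc T'\times\mc S$ whose last component witnesses $w\in K_x$. Let $D$ be the set of transitions that this run takes infinitely often, and fix a state $y_0=(q_0',t_0,p_0)$ of $D$. Some prefix of $w$ leads $\mc B\times\mc T'\times\mc T$ to $(q_0',t_0,\mu(p_0))$. Let $u$ be a shortest word that does so.

Let $y$ be a state of $D$, and let $p'$ be a state of $\mc S'$ such that $\mu'(p')$ is the $\mc T'$-component of $y$. Then some path in $D$ from $y$ has a label that cannot be read from $p'$. Otherwise a suffix of $w$ could be read from $p'$, and $w$ would belong to $K_{x+1}$. A shortest such path has polynomial length, because it repeats no state of the product of $D$ and $\mc S'$.

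Start in $y_0$ with the set of all states of $\mc S'$ that are mapped to $t_0$. As long as the set is nonempty, choose one of its states, append a path as above for this state, and replace the set by its image under the label of the path. The set shrinks in each round, and $\mu'$ maps its elements to the $\mc T'$-component of the current state of $D$. When it is empty, extend the path inside $D$ through a transition of least $\mc B$-priority and back to $y_0$. The label $v$ of the resulting closed path has polynomial length.

The word $uv^\omega$ is in $K_x$, and $\mc B$ classifies it as it classifies $w$. A run of $\mc S'$ that witnessed $uv^\omega\in K_{x+1}$ would reach the start of a copy of $v$ in a state that is mapped to $t_0$. No such state can read $v$, so $uv^\omega\notin K_{x+1}$. \qed

\end{document}
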